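\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{define}{Definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\lc}{\operatorname{lc}}

\title{Event-triggered Observability without a Density Condition:\\
$2n-1$ Messages Suffice for Almost Every Autonomous Linear Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how many send-on-delta messages are needed to recover the state of a generic observable, autonomous, continuous-time linear plant of order $n\ge2$ with one output. If the characteristic polynomial lies outside a set of measure zero, then any $2n-1$ noise-free messages whose values are not all zero determine the initial state. This holds for all thresholds and all initial states at once, however far apart the messages are. For a sensor whose levels are fixed in advance, $2n-2$ such messages suffice. For every $n\ge3$ both numbers are optimal: one message fewer fails on an open set of stable plants. For a generic plant with small bounded noise, a bounded initial state and $2n-1$ consecutive messages in a bounded time interval, we obtain an ellipsoid that contains the initial state and whose trace is of the order of the squared noise bound. The proof uses Ax's theorem on exponentials to turn a family of indistinguishable trajectories into degenerations of a pair of linear equations, whose common zeros can be bounded sharply.

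\medskip\noindent
\emph{Key words:} Observability, Send-on-delta, Event-triggered state estimation, Set-membership estimation, Exponential sums.
\end{abstract}

\section{Introduction}

Sensors that share a network or run on batteries often report only when their reading has changed enough \citep{astrom2002,heemels2012}. The basic rule of this kind is send-on-delta, which transmits the output whenever it has moved by a threshold $\delta$ from the value sent last \citep{miskowicz2006}. Many estimators have been designed for such data \citep{shi2016}. Their performance is limited by a prior question, namely whether the messages determine the state.

\citet{zheng2022} formalized this question through $\epsilon$-observability, which asks for an ellipsoid of trace at most $\epsilon$ that contains the initial state. They showed that an observable discrete-time plant has this property for an explicit $\epsilon$, because a silent step still confines the output to an interval. Their $\epsilon$ covers the case in which nothing is transmitted, so it remains at least proportional to $\delta^2$ as the noise tends to zero. This leaves open how many messages are needed before the threshold stops limiting the accuracy.

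The difficulty is aliasing. If the plant has real spectrum, any $n$ samples determine the state. If it has an oscillatory mode, arbitrarily many samples can fall on the zeros of that mode. Following work on binary sensors \citep{wang2008}, \citet{wang2011} proved that more than
\begin{equation}\label{eq:density}
2(n-1)+\frac{\Omega T}{2\pi}
\end{equation}
samples in an interval of length $T$ suffice, where $\Omega$ is the spread of the imaginary parts of the eigenvalues. This density condition need not hold for a sensor designed to transmit rarely. Conditions on given sampling patterns are studied by \citet{krauss2022} and \citet{ng2026}, and conditions on a realized set of threshold crossings by \citet{qiu2026}. \citet{baranowski2026} bounds the number of samples when they can be chosen.

Bounds that depend only on the order are known when the sampling times are generic and independent of the state \citep{aeyels1981,sontag2002}. There are also embedding results for state-dependent times, in which nonlinear functions are chosen generically \citep{sauer1994,huke2007}. Neither kind applies to a linear plant with a fixed threshold. The unknown state selects the times, and only the $n$ eigenvalues can be perturbed.

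In this paper we show that the triggering rule itself prevents aliasing for almost every plant. Throughout, the plant is observable, autonomous, continuous-time and single-output, and a message consists of a time and an output value. The contributions are as follows.

\begin{enumerate}
\item For $n\ge2$ and almost every characteristic polynomial, any $2n-1$ noise-free send-on-delta messages, not all of value zero, determine the initial state (Theorem~\ref{thm:main}). No initial state that produces these messages is excepted, and the frequency term in \eqref{eq:density} disappears. The messages need not be consecutive. For levels fixed in advance, as in binary and quantized sensors, $2n-2$ such messages suffice.
\item For these plants, $2n-1$ consecutive messages give an ellipsoid of trace $O(\nu^2)$ under a small noise bound $\nu$, uniformly over bounded initial states and bounded time intervals (Theorem~\ref{thm:noise}).
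\item For every $n\ge3$, neither number in the first item can be lowered (Theorem~\ref{thm:sharp}). Some plants must be excluded, since there is one for which infinitely many messages fail.
\end{enumerate}

The external tool on which the proof rests is a theorem of \citet{ax1971}. Its use for generic exponents goes back to \citet{zilber2003} and \citet{bays2010}, and tropical methods have been applied to exponential sums by \citet{gallinaro2023}. The additive count in Section~\ref{sec:pencils} is modelled on the limit linear series of \citet{eisenbud1986}. To our knowledge, the resulting sharp bounds are new.

Section~\ref{sec:prob} states the problem. Section~\ref{sec:deg} constructs the degenerations, and Section~\ref{sec:crit} uses them to prove the observability criterion. Section~\ref{sec:noise} treats bounded noise. Section~\ref{sec:ex} gives the examples, and Section~\ref{sec:conc} concludes.

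\section{Problem Formulation}\label{sec:prob}

The plant is
\begin{equation}\label{eq:sys}
\dot x=Ax,\qquad y=Cx,\qquad x(0)=x_0\in\R^n,
\end{equation}
where $n\ge2$, $C\in\R^{1\times n}$, and $(A,C)$ is observable. A send-on-delta sensor with threshold $\delta>0$ transmits the messages $(t_j,y(t_j))$ at the times
\begin{equation}\label{eq:sod}
t_1=0,\qquad t_{j+1}=\min\{t>t_j:\ |y(t)-y(t_j)|=\delta\},
\end{equation}
for as long as the minimum exists. The transmitted values lie in $y(0)+\delta\Z$, so the levels depend on the state. We also consider sensors with fixed levels. These transmit at instants when $y(t)\in\delta\mathcal L$, where $\mathcal L\subset\R$ is a given countable set. The set $\mathcal L=\{1\}$ describes a binary sensor, and $\mathcal L=\Z$ a uniform level-crossing sensor.

\begin{define}
($N$-event observability) System \eqref{eq:sys} with trigger \eqref{eq:sod} is $N$-event observable if, for every $x_0$ that produces at least $N$ messages, no other initial state produces the same first $N$ messages.
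\end{define}

Two states with the same first $N$ messages are silent on the same intervals up to $t_N$. The definition therefore includes the information carried by silence.

For distinct times $t=(t_1,\dots,t_N)$, let $O(t)$ be the matrix with rows $Ce^{At_j}$. The messages determine $x_0$ if $O(t)$ has full column rank. Let $p_A$ be the characteristic polynomial of $A$, identified with its coefficient vector in $\R^n$. By observability, $x_0\mapsto y(\cdot)$ is a bijection onto the real solutions of $p_A(d/dt)y=0$. Hence $O(t)$ is rank deficient exactly when a nonzero solution $z$ vanishes at every $t_j$.

We address two problems:
\begin{enumerate}
\item What is the least $N$ for which almost every plant is $N$-event observable?
\item What accuracy $\epsilon$ do these $N$ messages give under bounded noise?
\end{enumerate}

\section{Generic Spectra and Degenerations}\label{sec:deg}

In this section, a failure of observability on a set of positive measure is converted into an algebraic object. Let $\M$ be the field of meromorphic germs at a point of $\CC^n$, with coordinates $\lambda=(\lambda_1,\dots,\lambda_n)$.

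\begin{lem}\label{lem:family}
(Analytic family) Fix $k_1,\dots,k_N\in\R$. Let $\mathcal B$ be the set of monic real polynomials $p$ of degree $n$ for which there exist distinct real $t_j$, a real $c$, and solutions $y$ and $z\ne0$ of the differential equation defined by $p$, such that $z(t_j)=0$ and $y(t_j)=c+k_j$ for all $j$, with the $c+k_j$ not all zero.

If $\mathcal B$ is not a null set, then at some point of $\CC^n$ there are holomorphic germs $t_j,y_i,z_i,c$ such that
\begin{equation}\label{eq:family}
\sum_{i=1}^n z_ie^{\lambda_it_j}=0,\qquad
\sum_{i=1}^n y_ie^{\lambda_it_j}=c+k_j,\qquad j=1,\dots,N.
\end{equation}
Here the $t_j$ are distinct, the $z_i$ are not all zero, and the $c+k_j$ are not all zero. The same holds with $c=0$ imposed in both the hypothesis and the conclusion.
\end{lem}

\begin{proof}
Discard the polynomials with multiple roots. Parametrize solutions by their first $n$ derivatives at zero, starting with the value. The tuples $(p,t,y,z,c)$ in question form a real analytic subset of an open set. Such a subset is a countable union of real analytic submanifolds \citep{bierstone1988}. If $\mathcal B$ is not null, Sard's theorem shows that the projection to $p$ is a submersion at some point of one of them. It therefore has a local analytic section. Complexify this section, use the simple roots $\lambda_i$ of $p$ as coordinates, and expand $y$ and $z$ in the functions $e^{\lambda_it}$.
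\end{proof}

We use the following result of \citet[Theorem~3]{ax1971}. Let $\Delta$ be a set of derivations of a field of characteristic zero, with common kernel $k$. Suppose that $\phi_1,\dots,\phi_R$ are $\Q$-linearly independent modulo $k$, and that $\psi_\nu\neq0$ satisfy $D\psi_\nu=\psi_\nu D\phi_\nu$ for all $D\in\Delta$. Then
\begin{equation}\label{eq:ax}
\operatorname{trdeg}_k k(\phi,\psi)\ \ge\ R+\operatorname{rank}\,(D\phi_\nu)_{\nu,D}.
\end{equation}
The next lemma is a known reformulation; compare \citet{kirby2010}. A proof is included for completeness.

\begin{lem}\label{lem:ax}
(Derivations) Let $\phi_1,\dots,\phi_R$ be holomorphic germs that are $\Q$-linearly independent modulo $\CC$, and let $b_1,\dots,b_R\in\M$. There is a $\CC$-derivation $D$ of the field $\M$ such that $D\lambda_i=0$ for all $i$ and
\[
e^{-\phi_\nu}De^{\phi_\nu}-D\phi_\nu=b_\nu\qquad\text{for all }\nu.
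\]
\end{lem}

\begin{proof}
The $\CC$-derivations from $\CC(\phi,e^\phi)$ to $\M$ form an $\M$-vector space of dimension $d=\operatorname{trdeg}_\CC\CC(\phi,e^\phi)$, and each extends to $\M$. Consider the linear map
\[
D\mapsto\bigl(e^{-\phi_\nu}De^{\phi_\nu}-D\phi_\nu\bigr)_\nu\in\M^R,
\]
and let $d_0$ be the dimension of its kernel. An element of the kernel is determined by the values $D\phi_\nu$. Let $\Delta$ consist of all extensions to $\M$ of elements of the kernel. It contains the partial derivatives $\partial/\partial\lambda_i$, so its common kernel is $\CC$. Now \eqref{eq:ax} gives $d\ge R+d_0$, and the map is onto. Subtracting $\sum_i(D\lambda_i)\,\partial/\partial\lambda_i$ from $D$ leaves its image unchanged and gives $D\lambda_i=0$.
\end{proof}

Fix distinct holomorphic germs $t_1,\dots,t_N$ and put $E_{ji}=e^{\lambda_it_j}$. Let $F$ be the algebraic closure of a field generated over $\CC$ by the $E_{ji}$ and finitely many other germs, such as $y_i$, $z_i$ and $c$ in \eqref{eq:family}. Let $\K$ be the field of Puiseux series in $s^{-1}$ over $F$, which is algebraically closed. A nonzero $\xi\in\K$ has the form
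\[
\xi=\lc(\xi)\,s^{\deg\xi}+\text{lower terms},\qquad \lc(\xi)\in F^\times,\quad\deg\xi\in\Q.
\]
We put $\deg0=-\infty$.

\begin{lem}\label{lem:deg}
(Degenerations) There are rational numbers $0<\rho_1<\dots<\rho_n$, distinct rational numbers $a_1,\dots,a_N$, and a set $\U\subset(F^\times)^{N\times n}$ containing $E$ with the following property. For every $u\in\U$ and $w\in\Q^n$, there are a vector $(\tau_j)\in\Q^N$ and a field embedding $F\to\K$ fixing $\CC$ under which
\begin{enumerate}
\item[(i)] $\deg u_{ji}=a_jw_i+\tau_j\rho_i$ for all $j,i$;
\item[(ii)] the matrix $\bar u=(\lc u_{ji})$ belongs to $\U$;
\item[(iii)] $a_j-a_{j'}=a_l-a_{l'}$ implies $\tau_j-\tau_{j'}=\tau_l-\tau_{l'}$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $a\otimes w$ for the matrix $(a_jw_i)$, write $\langle q,b\rangle=\sum q_{ji}b_{ji}$, and write $u^q=\prod u_{ji}^{q_{ji}}$. Let
\[
\Lambda=\{q\in\Z^{N\times n}:\ \langle q,t\otimes\lambda\rangle\in\CC\}.
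\]
A basis of $\Lambda$ expresses these relations as $M(\lambda)t=\gamma$. The entries of $M$ are integer linear forms in $\lambda$, and $\gamma$ is a constant complex vector.

\emph{Step 1: a rational substitute for $t$.} Let $\mathcal A$ be the $\Q$-vector space of those $a\in\Q(\lambda)^N$ for which $Ma$ is constant. We claim that an integer linear form $L$ that vanishes on $\mathcal A$ also vanishes on $t$.

Since $L$ vanishes on $\ker M$, we have $L=\pi M$ for a row vector $\pi$ over $\Q(\lambda)$. Write $\gamma=\sum_\nu\theta_\nu\gamma_\nu$, with rational vectors $\gamma_\nu$ and $\Q$-linearly independent $\theta_\nu\in\CC$. The $\theta_\nu$ remain independent over $\Q(\lambda)$. Every left null vector of $M$ over $\Q(\lambda)$ annihilates $\gamma$, and hence each $\gamma_\nu$. Thus $\gamma_\nu=Ma^\nu$ for some $a^\nu\in\mathcal A$, and
\[
L(t)=\pi\gamma=\sum_\nu\theta_\nu L(a^\nu)=0.
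\]

Consider the finitely many forms $x_j-x_{j'}$ and $x_j-x_{j'}-x_l+x_{l'}$ that do not vanish on $t$. By the claim, each cuts out a proper subspace of $\mathcal A$. Fix $a(\lambda)\in\mathcal A$ on which none of them vanishes.

\emph{Step 2: choice of $\rho$.} Let $V$ be the $\M$-vector space of matrices $(DE_{ji}/E_{ji})$, where $D$ ranges over the $\CC$-derivations of $\M$. Let $\Lambda^\perp$ be the annihilator of $\Lambda$ in $\M^{N\times n}$. Then $V\subset\Lambda^\perp$.

If $b\in\Lambda^\perp$, the assignment $\lambda_it_j\mapsto b_{ji}$ defines a $\Q$-linear map on the span of these germs modulo constants. Apply Lemma~\ref{lem:ax} to a basis of that span. We obtain $D$ with $D\lambda=0$ and
\[
(DE_{ji}/E_{ji})=b+Dt\otimes\lambda,\qquad M(\lambda)\,Dt=D\gamma=0.
\]
Let $\sigma^1(\lambda),\dots,\sigma^d(\lambda)\in\Q[\lambda]^N$ be a basis of $\ker M$. We have shown that
\begin{equation}\label{eq:span}
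V+\operatorname{span}_{\M}\{\sigma^\nu(\rho)\otimes\rho:\ 1\le\nu\le d\}=\Lambda^\perp
\end{equation}
holds for $\rho=\lambda$. For every $\rho$, the left side is contained in the right side. Equality follows from the nonvanishing of a minor, which is a polynomial in $\rho$ with coefficients in $\M$ and is not identically zero.

We can therefore choose rational $0<\rho_1<\dots<\rho_n$ such that \eqref{eq:span} holds, $a(\lambda)$ is regular at $\rho$, and none of the forms from Step~1 vanishes on $a(\rho)$. Put $a_j=a_j(\rho)$. These numbers are distinct.

\emph{Step 3: the set $\U$.} Let $H$ be the rational span of the matrices $\sigma^\nu(\rho)\otimes\rho$. Its rational annihilator contains $\Lambda$. Choose integer matrices $q_1,\dots,q_m$ that form a basis of this annihilator modulo $\Q\Lambda$. The map $b\mapsto(\langle q_\nu,b\rangle)_\nu$ sends $\Lambda^\perp$ onto $\M^m$ and annihilates $H$. By \eqref{eq:span}, it sends $V$ onto $\M^m$. Derivations thus take arbitrary values on $E^{q_1},\dots,E^{q_m}$, so these elements are algebraically independent over $\CC$.

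Define $\U$ as the set of $u\in(F^\times)^{N\times n}$ such that $u^q\in\CC$ for all $q\in\Lambda$ and $u^{q_1},\dots,u^{q_m}$ are algebraically independent over $\CC$. Then $E\in\U$.

\emph{Step 4: the embedding.} Given $u\in\U$ and $w\in\Q^n$, let
\[
v=a(\rho)\otimes w+(\partial_wa)(\rho)\otimes\rho,
\]
where $\partial_w$ is the directional derivative. This is the derivative of $a(\lambda)\otimes\lambda$ at $\rho$, so $\Lambda$ annihilates $v$. Extend the $u^{q_\nu}$ to a transcendence basis of $F$ over $\CC$. Map $u^{q_\nu}$ to $u^{q_\nu}s^{\langle q_\nu,v\rangle}$, and map the other basis elements to themselves. The images are algebraically independent, as is seen by setting $s=1$. Since $\K$ is algebraically closed, this extends to an embedding of $F$.

The matrix $(\deg u_{ji})-v$ is annihilated by $\Lambda$ and by all $q_\nu$. It therefore lies in $H$, which gives (i). We have $\bar u^q=u^q$ for $q\in\Lambda$ and for $q=q_\nu$, which gives (ii). Under the hypothesis of (iii), the choice of $a$ and $\rho$ forces $t_j-t_{j'}=t_l-t_{l'}$. Then $u_{j1}u_{l'1}/(u_{j'1}u_{l1})\in\CC$, and (i) gives (iii).
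\end{proof}

We refer to an application of Lemma~\ref{lem:deg} as \emph{degenerating with weight $w$}. The numbers $a_j$ and $\rho_i$ stay fixed, and by (ii) the operation can be repeated. We choose $w$, but we have no control over the $\tau_j$.

\section{Event-triggered Observability Criterion}\label{sec:crit}

This section has four parts. We attach a length to a pair of linear equations, bound the number of their common zeros by this length, treat a coincidence caused by the unknown offset $c$, and then prove the criterion.

\subsection{Pencils and Their Length}\label{sec:pencils}

A \emph{pencil} is a two-dimensional subspace $\Pi$ of $F^n$ or $\K^n$. A \emph{monomial} is a nonzero multiple of a unit vector $e_i$. For $f\ne0$, let $\alpha(f)$ and $\beta(f)$ be the least and greatest indices in its support.

On $\Pi\setminus\{0\}$, the function $\alpha$ takes two values $\alpha_1<\alpha_2$, and $\beta$ takes two values $\beta_1<\beta_2$. They satisfy $\alpha_1\le\beta_1$ and $\alpha_2\le\beta_2$. Up to scalars, exactly one member has $\alpha(f)=\alpha_2$, and exactly one has $\beta(f)=\beta_1$. For nonzero $f\in\Pi$, define
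\begin{equation}\label{eq:length}
\ell(\Pi,f)=\bigl(\beta_1+\beta_2+\mathbf 1_{\beta(f)=\beta_2}\bigr)-\bigl(\alpha_1+\alpha_2+\mathbf 1_{\alpha(f)=\alpha_2}\bigr),
\qquad \ell(\Pi)=\min_f\ell(\Pi,f).
\end{equation}
Reversing the order of the coordinates does not change $\ell$.

\begin{lem}\label{lem:length}
(Length) We have $0\le\ell(\Pi,f)\le2n-3$. If $\ell(\Pi,f)=0$, then $\Pi$ is a coordinate plane and $f$ is a monomial. If $\beta(f)=\beta_1$ or $\alpha(f)=\alpha_2$, then $\ell(\Pi,f)=\ell(\Pi)$.
\end{lem}

\begin{proof}
Put $d=(\beta_1-\alpha_1)+(\beta_2-\alpha_2)\le 2n-4$. Then $\ell(\Pi,f)\le d+1$.

We have $\ell(\Pi,f)\ge d$ unless $\alpha(f)=\alpha_2$ and $\beta(f)=\beta_1$. In that case $\alpha_1<\alpha_2\le\beta_1<\beta_2$, so $\ell(\Pi,f)=d-1\ge1$. Thus the length is nonnegative, and length zero forces $\alpha_1=\beta_1$, $\alpha_2=\beta_2$ and $\alpha(f)=\beta(f)$. The two distinguished members are then monomials, and so is $f$.

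If $\beta(f)=\beta_1$, then $\ell(\Pi,f)\le d$. Every member $g$ not proportional to $f$ has $\beta(g)=\beta_2$, so $\ell(\Pi,g)\ge d$. The case $\alpha(f)=\alpha_2$ is symmetric.
\end{proof}

For nonzero $f\in\K^n$ and $\tau\in\Q$, put
\[
\|f\|_\tau=\max_i(\deg f_i+\tau\rho_i).
\]
The \emph{initial form} $f^\tau\in F^n$ has entries $\lc f_i$ at the maximizing indices and zeros elsewhere. For a pencil $\Pi\subset\K^n$, let $\Pi^\tau$ consist of zero and the initial forms of its members. We call $(\alpha_1,\alpha_2,\alpha(f))$ the \emph{start} of $(\Pi,f)$ and $(\beta_1,\beta_2,\beta(f))$ its \emph{end}.

\begin{lem}\label{lem:add}
(Additivity) Let $\Pi\subset\K^n$ be a pencil and $0\ne f\in\Pi$. Each $\Pi^\tau$ is a pencil, and $\ell(\Pi^\tau,f^\tau)=0$ for all but finitely many $\tau$.

Take any nonempty increasing finite list of values of $\tau$ that contains these exceptions. The first pair $(\Pi^\tau,f^\tau)$ has the start of $(\Pi,f)$, the last has the end of $(\Pi,f)$, and the end of each is the start of the next. In particular, all three indices are nondecreasing along the list, and
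\begin{equation}\label{eq:add}
\sum_\tau\ell(\Pi^\tau,f^\tau)=\ell(\Pi,f).
\end{equation}
\end{lem}

\begin{proof}
Let $P_{ik}$, $i<k$, be the $2\times2$ minors of a basis of $\Pi$. Scale coordinate $i$ by $s^{\tau\rho_i}$, and choose the basis that is the identity on a minor of largest degree. All its entries have degree at most zero. Its two initial forms are independent and span $\Pi^\tau$. Hence $\Pi^\tau$ is a pencil, and its nonzero minors are at the pairs that maximize
\begin{equation}\label{eq:pl}
\deg P_{ik}+\tau(\rho_i+\rho_k).
\end{equation}

In any pencil, a nonzero minor $(i,k)$ satisfies $\alpha_1\le i\le\beta_1$ and $\alpha_2\le k\le\beta_2$, and the minors $(\alpha_1,\alpha_2)$ and $(\beta_1,\beta_2)$ are nonzero. So the $\alpha$-pair of $\Pi^\tau$ is the unique maximizer of \eqref{eq:pl} just to the left of $\tau$. Its $\beta$-pair is the unique maximizer just to the right. Near $-\infty$ and $+\infty$, the maximizers are the $\alpha$-pair and the $\beta$-pair of $\Pi$. The same statements hold for $\alpha(f^\tau)$, $\beta(f^\tau)$ and the maximum defining $\|f\|_\tau$. Both maxima are piecewise linear with finitely many breakpoints. This gives the matching of starts and ends, and the sum in \eqref{eq:add} telescopes.
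\end{proof}

We will also use the following immediate fact. If $f^\tau$ and $g^\tau$ are independent, then
\begin{equation}\label{eq:orth}
\|c_1f+c_2g\|_\tau=\max\{\deg c_1+\|f\|_\tau,\ \deg c_2+\|g\|_\tau\}.
\end{equation}

\subsection{Common Zeros}\label{sec:zeros}

For $u\in\U$, write $f[j]=\sum_if_iu_{ji}$. A row index $j$ is a \emph{zero} of $\Pi$ if $f[j]=0$ for all $f\in\Pi$. A monomial vanishes at no row.

After a degeneration, we identify vectors over $F$ with their images, and a pencil with the $\K$-span of its image. Initial forms are always evaluated with the new matrix $\bar u$. The rows with $\tau_j=\tau$ form the \emph{cluster} $\tau$.

We now describe how to eliminate one coordinate. Let $\Pi\subset F^n$ be a pencil, put $h=\beta_2$, and assume $e_h\notin\Pi$. Let $f\in\Pi$ be nonzero with $f_h=0$, so that $\ell(\Pi,f)=\ell(\Pi)$. A prime on a vector or a pencil means that coordinate $h$ is set to zero.

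Then $\Pi'$ is a pencil, and $(\Pi',f)$ has the same start as $(\Pi,f)$. The $\beta$-values of $\Pi'$ are $\beta(f)$ and some other index $k$. Both are less than $h$, so $k+\mathbf 1_{k<\beta(f)}\le h-1$. Thus $\ell(\Pi',f)\le\ell(\Pi)-1$.

Degenerate with weight $e_h$, and put $\ell_\tau=\ell(\Pi'^\tau,f^\tau)$. By Lemma~\ref{lem:add},
\begin{equation}\label{eq:drop}
\sum_\tau\ell_\tau\le\ell(\Pi)-1.
\end{equation}
For each $\tau$, choose $g\in\Pi$ such that $\|g'\|_\tau=0$ and $g'^\tau$ is independent of $f^\tau$. Then $g_h\ne0$. Put $a^*(\tau)=-\deg g_h-\tau\rho_h$, so that
\[
\deg(g_hu_{jh})=a_j-a^*(\tau)
\]
in the cluster $\tau$. Call a row of this cluster \emph{low}, \emph{critical} or \emph{high} according as this degree is negative, zero or positive. The following properties hold in the cluster.

\begin{enumerate}
\item[(E1)] At most one row is critical, because the $a_j$ are distinct.
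\item[(E2)] If $j$ is high, then $\deg g[j]=a_j-a^*(\tau)>0$. Otherwise $\deg g[j]\le0$.
\item[(E3)] If $j$ is low and $0\ne p\in\Pi$, then
\[
p[j]=p'^\tau[j]\,s^{\|p'\|_\tau}+\text{terms of degree less than }\|p'\|_\tau.
\]
For $p=f$ this holds at every row of the cluster.
\end{enumerate}
For (E3), write $p=c_1f+c_2g$. By \eqref{eq:orth}, a low row has $\deg(p_hu_{jh})<\|p'\|_\tau$.

\begin{lem}\label{lem:zeros}
(Common zeros) Let $u\in\U$, and let the pencil $\Pi\subset F^n$ have $m$ zeros.
\begin{enumerate}
\item[(i)] If $m\ge1$, then $m\le\ell(\Pi)-1$.
\item[(ii)] Suppose that $e_{\beta_2}\notin\Pi$ and $m\ge\ell(\Pi)-1$. Then $m=\ell(\Pi)-1$. In the elimination above, every cluster with $\ell_\tau\ge1$ contains one critical zero and $\ell_\tau-1$ low zeros of $\Pi$. These low zeros are all the zeros of $\Pi'^\tau$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $h=\beta_2$, for all $u\in\U$ at once. If $e_h\in\Pi$, there are no zeros and nothing to prove. This covers $h=2$.

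Otherwise eliminate coordinate $h$, and let $m_\tau$ be the number of zeros of $\Pi$ in the cluster $\tau$. If $m_\tau\ge1$, then $f^\tau$ vanishes at a row by (E3), so $\ell_\tau\ge1$. No zero is high, by (E2). The low zeros are zeros of $\Pi'^\tau$, so by induction there are at most $\ell_\tau-1$ of them. At most one zero is critical.

Hence $m_\tau\le\ell_\tau$ for every $\tau$, and \eqref{eq:drop} gives $m\le\ell(\Pi)-1$. Under the hypothesis of (ii), all these inequalities are equalities. By induction, $\Pi'^\tau$ then has no further zero.
\end{proof}

\begin{rem}
For $n\ge3$ and almost every $\lambda\in\CC^n$, two linearly independent exponential sums with frequencies $\lambda_1,\dots,\lambda_n$ have at most $2n-5$ distinct common zeros in $\CC$. Indeed, otherwise the argument of Lemma~\ref{lem:family}, applied to complex analytic sets, gives a pencil with $2n-4$ zeros. This contradicts Lemma~\ref{lem:zeros}, since $\ell(\Pi)\le2n-4$. Common zeros for arbitrary frequencies are the subject of Shapiro's conjecture; see \citet{daquino2014}.
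\end{rem}

\subsection{Linked Pairs}

The next two lemmas are needed only when the offset $c$ is not constant.

A \emph{configuration} $(\Pi,z,j,j')$ consists of a pencil $\Pi\subset F^n$, a nonzero $z\in\Pi$, and two distinct rows such that $z[j]=z[j']=0$ and neither row is a zero of $\Pi$. In particular, $z$ is not a monomial. There is a unique $r\in F^\times$, the \emph{ratio}, such that
\[
p[j]=r\,p[j']\qquad\text{for all }p\in\Pi.
\]
The configuration is \emph{tight} if $\Pi$ has at least $\ell(\Pi,z)-1$ zeros, and \emph{full} if $\Pi$ has at least $\ell(\Pi)-1$ zeros. A tight configuration is full. Two configurations with rows $(j,j')$ and $(l,l')$ are \emph{linked} if $a_j-a_{j'}=a_l-a_{l'}$ and the quotient of their ratios lies in $\CC$.

\begin{lem}\label{lem:rigid}
(Rigidity) Let $(\Pi,z,j,j')$ be tight with ratio $r$, and let $\beta_2(\Pi)\le b<h$. Degenerate with weight $e_h$. Then $\tau_j=\tau_{j'}$ and $\deg r=0$. With $\tau=\tau_j$, the tuple $(\Pi^\tau,z^\tau,j,j')$ is a tight configuration for $\bar u$, with ratio $\lc r$ and $\beta_2(\Pi^\tau)\le b$.

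Moreover, if $a_l-a_{l'}=a_j-a_{j'}$, then
\begin{equation}\label{eq:notmono}
u_{lh}/u_{l'h}\notin\CC\,r.
\end{equation}
\end{lem}

\begin{proof}
No member of $\Pi$ involves coordinate $h$. So if a member vanishes at a row of the cluster $\sigma$, its initial form at $\sigma$ vanishes there too.

Let $d$ be the number of $\sigma$ with $\ell(\Pi^\sigma,z^\sigma)\ge1$. These values include $\tau_j$, $\tau_{j'}$, and the cluster of every zero of $\Pi$. By Lemmas~\ref{lem:add} and~\ref{lem:zeros}, $\Pi$ has at most $\ell(\Pi,z)-d$ zeros. Tightness gives $d=1$.

Thus $\tau_j=\tau_{j'}=\tau$ and $\ell(\Pi^\tau,z^\tau)=\ell(\Pi,z)$, and all zeros of $\Pi$ are zeros of $\Pi^\tau$. By Lemma~\ref{lem:zeros} there are no others, so $j$ and $j'$ are not zeros of $\Pi^\tau$. Choose $p\in\Pi$ with $p^\tau$ independent of $z^\tau$. Then $p[j]$ and $p[j']$ both have degree $\|p\|_\tau$, with leading coefficients $p^\tau[j]$ and $p^\tau[j']$. This proves the first part.

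For the second, Lemma~\ref{lem:deg}(iii) gives $\tau_l=\tau_{l'}$. Hence $u_{lh}/u_{l'h}$ has degree $a_l-a_{l'}\ne0$, whereas $\deg r=0$.
\end{proof}

\begin{lem}\label{lem:link}
(No links) Let $u\in\U$, and let $X$ be a tight configuration whose pencil has $\beta_2\le b$. Then $X$ is not linked to any configuration $(\Pi,z,l,l')$ that is
\begin{enumerate}
\item[(i)] tight with $\alpha(z)\ge b$, or
\item[(ii)] full with $\alpha(z)>b$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $b$. Among all counterexamples, for all $u\in\U$, take one with $h=\beta_2(\Pi)$ least, and let $r$ be the ratio of $(\Pi,z,l,l')$. Since $z$ is not a monomial, $h>\alpha(z)\ge b$. If $e_h\in\Pi$, then $r=u_{lh}/u_{l'h}$, contrary to \eqref{eq:notmono} for $X$.

We can therefore eliminate coordinate $h$ from $\Pi$, with the notation of Section~\ref{sec:zeros}, and Lemma~\ref{lem:zeros}(ii) applies. By Lemma~\ref{lem:rigid}, $X$ becomes a tight configuration $\bar X$ for $\bar u$, again with $\beta_2\le b$. The link and Lemma~\ref{lem:deg}(iii) give
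\[
\tau_l=\tau_{l'}=:\tau,\qquad\deg r=0,
\]
and $\lc r$ is a constant multiple of the ratio of $\bar X$.

Since $\deg g[l]=\deg g[l']$ and $a_l\ne a_{l'}$, property (E2) shows that neither row is high. By (E1), at least one is low. By (E3), $z'^\tau$ vanishes at that row and is not a monomial. Also $\alpha(z'^\tau)\ge\alpha(z)\ge b$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:either}
\alpha(z'^\tau)>b\qquad\text{or}\qquad\ell(\Pi'^\tau,z'^\tau)\le\ell_\tau.
\end{equation}
Suppose that $\alpha(z'^\tau)=b$. Then $\alpha(z)=b$, so we are in case (i). Tightness and Lemma~\ref{lem:zeros}(ii) give $\ell(\Pi,z)\le\ell(\Pi,f)$. If $z$ is proportional to $f$, the second alternative holds.

Otherwise $\beta(z)=\beta_2(\Pi)$, and \eqref{eq:length} forces $\alpha_2(\Pi)=\alpha(z)=b$. By Lemma~\ref{lem:add}, $z'^\sigma$ is a multiple of $e_b$ for every $\sigma<\tau$. We claim that $\alpha_2(\Pi'^\tau)=b$. If not, the same lemma gives $\sigma<\tau$ such that the indices of $\Pi'^\sigma$ satisfy $\alpha_2=b<\beta_2$. Since $e_b\in\Pi'^\sigma$, we have
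\[
\alpha_1<\alpha_2=b=\beta_1<\beta_2,
\]
so $\ell_\sigma\ge1$. This pencil contains a monomial and has no zeros. By Lemma~\ref{lem:zeros}(ii), $\ell_\sigma=1$ and the cluster $\sigma$ contains a zero of $\Pi$. Then $f^\sigma$ vanishes at a row, so it is not proportional to $e_b$. Hence $\alpha(f^\sigma)=\alpha_1$ and $\beta(f^\sigma)=\beta_2$, which gives $\ell_\sigma=\beta_2-\alpha_1+1\ge3$. This is a contradiction.

Thus $\alpha(z'^\tau)=\alpha_2(\Pi'^\tau)$, and Lemma~\ref{lem:length} gives the second alternative in \eqref{eq:either}.

\emph{Step 2: the case $\ell_\tau=0$.} Here $\Pi'^\tau$ is a coordinate plane and $f^\tau$ is a multiple of some $e_i$. Since $z'^\tau$ is not a monomial, its support contains $i$, and the second alternative in \eqref{eq:either} fails. Hence $i>b$. Applying (E3) to $f[l]=rf[l']$ gives
\[
\lc r=\bar u_{li}/\bar u_{l'i}.
\]
This contradicts \eqref{eq:notmono} for $\bar X$ and the index $i$.

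\emph{Step 3: the case $\ell_\tau\ge1$.} By Lemma~\ref{lem:zeros}(ii), the critical row of the cluster is a zero of $\Pi$. So $l$ and $l'$ are both low. By the same lemma, $\Pi'^\tau$ has exactly $\ell_\tau-1$ zeros, and $l,l'$ are not among them.

By (E3), $(\Pi'^\tau,z'^\tau,l,l')$ is a configuration for $\bar u$ with ratio $\lc r$. It is full and is linked to $\bar X$. By \eqref{eq:either}, it satisfies (ii) or (i). Since $\beta_2(\Pi'^\tau)<h$, this contradicts the choice of $h$.
\end{proof}

Reversing the coordinates and changing the signs of all $\rho_i$ and $\tau_j$ preserves properties (i)--(iii) of Lemma~\ref{lem:deg} and keeps the $\rho_i$ increasing. Nothing else about them was used in this section. Lemma~\ref{lem:link} therefore has a mirror form: a tight configuration with $\alpha_1\ge b$ is not linked to a tight configuration with $\beta(z)\le b$.

\subsection{The Criterion}

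\begin{thm}\label{thm:main}
Let $n\ge2$ and let $\mathcal L\subset\R$ be countable. There is a null set $\mathcal N\subset\R^n$, depending only on $n$ and $\mathcal L$, with the following property. Let $(A,C)$ be observable with $p_A\notin\mathcal N$. Let $x_0\in\R^n$ and $\delta>0$ be arbitrary, and let $t_1,\dots,t_N$ be distinct times at which the outputs $y(t_j)$ of \eqref{eq:sys} are not all zero. Then $O(t)$ has full column rank in each of the following cases:
\begin{enumerate}
\item[(a)] $N=2n-2$, and $y(t_j)\in\delta\mathcal L$ for all $j$;
\item[(b)] $N=2n-1$, and for some $c\in\R$, $y(t_j)\in c+\delta\mathcal L$ for all $j$.
\end{enumerate}
In particular, with $\mathcal L=\Z$, every such plant is $(2n-1)$-event observable for every $\delta$.
\end{thm}

\begin{proof}
Scaling $x_0$ reduces to $\delta=1$. There are countably many vectors $(k_j)\in\mathcal L^N$. By Lemma~\ref{lem:family}, it suffices to prove that a family \eqref{eq:family} has $N\le2n-2$, and that $N\le2n-3$ if $c$ is constant.

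Take $u=E$, and regard $y=(y_i)$ and $z=(z_i)$ as vectors in $F^n$. Then $z[j]=0$ and $y[j]=\kappa_j:=c+k_j$. Some $\kappa_j$ is nonzero, so $y$ and $z$ span a pencil $\Pi$. Degenerate with weight $(1,\dots,1)$, so that
\[
\deg u_{ji}=a_j+\tau_j\rho_i.
\]
Put $\ell_\tau=\ell(\Pi^\tau,z^\tau)$. By Lemmas~\ref{lem:length} and~\ref{lem:add},
\begin{equation}\label{eq:budget}
\sum_\tau\ell_\tau\le2n-3.
\end{equation}

Consider a nonempty cluster $\tau$. The vector $z^\tau$ vanishes at its rows, so $\ell_\tau\ge1$. Choose $g\in y+\K z$ with $g^\tau$ independent of $z^\tau$. For a row of the cluster,
\begin{equation}\label{eq:kappa}
\kappa_j=g[j]=g^\tau[j]\,s^{a_j+\|g\|_\tau}+\text{terms of lower degree}.
\end{equation}
Call the row \emph{active} if $g^\tau[j]\ne0$. The other rows of the cluster are zeros of $\Pi^\tau$, so there are at most $\ell_\tau-1$ of them. An active row satisfies $\deg\kappa_j=a_j+\|g\|_\tau$. Distinct active rows of one cluster therefore have distinct finite values of $\deg\kappa_j$.

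Suppose first that all nonzero $\kappa_j$ have the same degree, as happens when $c\in\CC$. Each cluster then has at most one active row, and so at most $\ell_\tau$ rows. By \eqref{eq:budget}, $N\le2n-3$. This proves (a).

Otherwise $c=-k^*+\xi$, where $k^*$ is one of the $k_j$, $\xi\ne0$ and $\deg\xi<0$. If $k_j\neq k^*$, then $\kappa_j$ has degree zero and leading coefficient $k_j-k^*\in\CC$. If $k_j=k^*$, then $\kappa_j=\xi$. Each cluster thus has at most two active rows, and at most $\ell_\tau+1$ rows. It remains to show that at most one cluster has $\ell_\tau+1$ rows.

Such a cluster contains $\ell_\tau-1$ zeros of $\Pi^\tau$ and two active rows $j,j'$, where $k_j\ne k^*=k_{j'}$. So $(\Pi^\tau,z^\tau,j,j')$ is a tight configuration for $\bar u$. By \eqref{eq:kappa},
\[
a_j-a_{j'}=-\deg\xi,\qquad r=\frac{k_j-k^*}{\lc\xi}.
\]
The configurations from two such clusters $\sigma<\tau$ would therefore be linked. There are two cases.

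If $\beta(z^\sigma)=\beta_2(\Pi^\sigma)$, call this index $b$. Lemma~\ref{lem:add} gives $\alpha(z^\tau)\ge b$, contrary to Lemma~\ref{lem:link}(i).

If $\beta(z^\sigma)=\beta_1(\Pi^\sigma)$, call this index $b$. Lemma~\ref{lem:add} gives $\alpha_1(\Pi^\tau)\ge b$, contrary to the mirror form of Lemma~\ref{lem:link}.

Hence $N\le2n-2$, which proves (b). Finally, consecutive send-on-delta values differ, so they are not all zero.
\end{proof}

\begin{rem}
The times in Theorem~\ref{thm:main} need not be consecutive. On a lossy channel, any $2n-1$ time-stamped messages that arrive determine the state, unless they all have value zero. The state is recovered by solving a linear system.
\end{rem}

\begin{rem}
The map $A\mapsto p_A$ is a submersion outside a proper algebraic set, so the theorem applies to almost every matrix $A$ and every $C$ that makes $(A,C)$ observable. The proof gives no test for whether a specified matrix is exceptional. It also says nothing about structured families of measure zero, such as exactly undamped plants.
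\end{rem}

\section{Event-triggered Set-membership Estimation}\label{sec:noise}

We return to the ellipsoidal accuracy of \citet{zheng2022}. Consider
\[
\dot x=Ax+w,\qquad y=Cx+v,\qquad \|w(t)\|\le\nu,\quad|v(t)|\le\nu.
\]
The observer receives $N=2n-1$ times $0\le t_1<\dots<t_N\le T$ and values $Y_j$ with $|Y_j-y(t_j)|\le\nu$. Put
\[
b_T=2+\int_0^T\|Ce^{At}\|\,dt,\qquad
\mathcal E(\hat x,P)=\{\hat x+P^{1/2}\zeta:\ \|\zeta\|\le1\}.
\]
When $O=O(t)$ has full column rank, define
\begin{equation}\label{eq:est}
\hat x_0=(O^{\rm T}O)^{-1}O^{\rm T}Y,\qquad
\hat P_0=Nb_T^2\nu^2\,(O^{\rm T}O)^{-1}.
\end{equation}

\begin{thm}\label{thm:noise}
Let $(A,C)$ be as in Theorem~\ref{thm:main} with $\mathcal L=\Z$, and fix $\delta,B,T>0$. There are $\eta,\sigma>0$ with the following property. Suppose that $\|x_0\|\le B$, $\nu\le\eta$, and
\begin{equation}\label{eq:near}
\bigl|\,|Y_{j+1}-Y_j|-\delta\,\bigr|\le\eta,\qquad j=1,\dots,N-1.
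\end{equation}
Then the least singular value of $O$ is at least $\sigma$, and
\[
x_0\in\mathcal E(\hat x_0,\hat P_0),\qquad
\operatorname{Tr}(\hat P_0)\le\epsilon:=\frac{n(2n-1)b_T^2}{\sigma^2}\,\nu^2.
\]
\end{thm}

\begin{proof}
By variation of constants,
\begin{equation}\label{eq:res}
|Y_j-Ce^{At_j}x_0|\le b_T\nu.
\end{equation}
Suppose that no $\eta,\sigma$ give the singular value bound. Then there is a sequence of admissible data along which $\eta$ and the least singular value both tend to zero. Pass to a subsequence on which $x_0$ and the times converge.

By \eqref{eq:near} and \eqref{eq:res}, the noise-free output of the limiting state changes by exactly $\pm\delta$ between consecutive limiting times. These times are nondecreasing and consecutive ones differ, so they are all distinct. The limiting matrix $O$ is rank deficient, contrary to Theorem~\ref{thm:main}(b).

The vector $O(\hat x_0-x_0)$ is an orthogonal projection of $Y-Ox_0$. By \eqref{eq:res}, its squared norm is at most $Nb_T^2\nu^2$, which is the claimed inclusion. The trace bound follows from \eqref{eq:est}.
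\end{proof}

\begin{rem}
Theorem~\ref{thm:noise} covers the discrete-time mechanism of \citet{zheng2022} applied to the plant sampled with a small period $T_s$, with their threshold $\Gamma=\delta^2$. On $[0,T]$ the output changes by $O(T_s+\nu)$ in one period. So \eqref{eq:near} holds for consecutive messages once $T_s$ and $\nu$ are small, and the resulting $\epsilon$ does not depend on $T_s$. Their bound applies to every trajectory. Ours requires $2n-1$ messages by time $T$, and in exchange it tends to zero with the noise.
\end{rem}

\section{Examples}\label{sec:ex}

The first example shows that both numbers in Theorem~\ref{thm: main placeholder} are optimal.\footnotemark[0]

\begin{thm}\label{thm:sharp}
Let $n\ge3$. There is a nonempty open set of Hurwitz polynomials such that, for every observable $(A,C)$ with $p_A$ in this set and every $\delta>0$, a nontrivial segment of initial states produces the same first $2n-2$ send-on-delta messages.

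There is also such an open set on which a nontrivial segment of initial states produces the same first $2n-3$ messages of the fixed-level sensor with $\mathcal L=\Z$, all with nonzero values.
\end{thm}

\begin{proof}
By scaling, take $\delta=1$. Let $N=2n-2$ for the first statement and $N=2n-3$ for the second. The function $y_0(t)=(N+\frac12)e^{-t}$ crosses the levels $L_j=N+1-j$, $1\le j\le N$, at times $0<T_1<\dots<T_N$. Put $\xi_j=e^{-T_j}$.

Take the spectrum $-1,\dots,-(n-2),-\frac13\pm\mathrm i\omega$, and consider the solutions
\[
y(t)=y_0(t)+\omega^{-1}\bigl(p(t)+p_0e^{-t/3}\cos\omega t\bigr),\qquad
z(t)=e^{-t/3}\sin\omega t+q(t).
\]
Here $p_0\in\R$, and $p,q$ lie in the span of $e^{-t},\dots,e^{-(n-2)t}$. With $t_j=T_j+s_j/\omega$, we impose
\begin{equation}\label{eq:sharp}
\omega\bigl(y(t_j)-L_j\bigr)=c,\qquad z(t_j)=0,\qquad j=1,\dots,N.
\end{equation}
The number $c$ is an unknown for the first statement and is zero for the second. In both cases there are $2N$ equations in $2N$ real unknowns.

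By simultaneous approximation, we can let $\omega\to\infty$ in such a way that every $\omega T_j$ tends to zero modulo $2\pi$. System \eqref{eq:sharp} then converges, locally in $C^1$, to
\[
-L_js_j+p(T_j)+p_0\xi_j^{1/3}\cos s_j=c,\qquad
\xi_j^{1/3}\sin s_j+q(T_j)=0.
\]
The origin solves this system. Linearizing there and eliminating the $s_j$ gives
\[
(N+\tfrac12)\,\xi_j^{2/3}q(T_j)+p(T_j)+p_0\xi_j^{1/3}-c=0.
\]
The left side is a combination of the $N$ distinct powers $\xi^{\mu+2/3}$ and $\xi^\mu$ for $1\le\mu\le n-2$, $\xi^{1/3}$, and, for the first statement, $\xi^0$. By Descartes' rule of signs, a nonzero combination has at most $N-1$ positive zeros. So the Jacobian at the origin is invertible.

For large $\omega$ in the sequence, \eqref{eq:sharp} therefore has a solution with invertible Jacobian, and this solution tends to the origin. For such $\omega$ we have $\dot y<0$ on $[0,T_N+1]$ and $N<y(0)<N+1$. Fix one such $\omega$. By the implicit function theorem, a solution with these properties and with $z\neq0$ persists for all nearby characteristic polynomials.

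For all small $\theta$, the output $y+\theta z$ is strictly decreasing on $[0,t_N]$ and takes the value $L_j+c/\omega$ at $t_j$. When $c=0$, these are its first $N$ crossings of $\Z$, which proves the second statement. For the first, move the time origin to $t_1$. Then $t_1,\dots,t_N$ are the first $N$ times in \eqref{eq:sod} for every small $\theta$.
\end{proof}

The trajectories in Theorem~\ref{thm:sharp} are silent on the same intervals, so no estimator can separate them by exploiting silence. Together with Theorem~\ref{thm:main}, this shows that for $n\ge3$ the answer to the first problem of Section~\ref{sec:prob} is exactly $2n-1$.

The second example shows that an exceptional set is unavoidable. Let $p_A(\lambda)=\lambda^2(\lambda^2+4\pi^2)$ and $\delta=1$. For $|\theta|<1/(2\pi)$, the output $t+\theta\sin2\pi t$ is strictly increasing and equals $j$ at time $j$ for every integer $j\ge0$. All these outputs produce the same infinite sequence of messages, although the plant is observable.

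\section{Conclusion}\label{sec:conc}

For almost every observable, autonomous, continuous-time linear plant with one output and order $n\ge2$, the first $2n-1$ noise-free send-on-delta messages determine every initial state that produces them. No condition on their density is needed, and for $n\ge3$ the number is optimal. Under small noise and on bounded sets of states and times, the same messages give $\epsilon$-observability with $\epsilon$ of the order of the squared noise bound. It remains open to decide whether a given plant is exceptional, to estimate the constant $\sigma$ in Theorem~\ref{thm:noise}, and to find the corresponding number for vector outputs.

\footnotetext[0]{The theorem referred to at the start of Section~\ref{sec:ex} is Theorem~\ref{thm:main}.}

\end{document}
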